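\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cD}{\mathcal D}
\newcommand{\cR}{\mathcal R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cW}{\mathcal W}
\newcommand{\cE}{\mathcal E}
\newcommand{\one}{\vec 1}
\newcommand{\lv}{\underline v}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Computing the Quasiconcave Envelope\\ with Linearly Many Linear Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the smallest monotone, Lipschitz, permutation invariant, quasiconcave function on $\R^N$ that respects lower bounds and pairwise rankings on $J$ sample points. Wu, Haskell, Huang, and Xu compute its values on the sample with $O(J^2)$ linear programs (LPs). We compute the same values exactly with $O(J\min\{J,\,N^3\log(2NH)\})$ LPs of the same form, where $H$ bounds the numerators and the denominator of each sample point. The bound holds for arbitrary rankings, and the lower bounds and the Lipschitz constant may be arbitrary real numbers. Our algorithm guesses which points may be sorted next, so that one LP remains useful for many iterations, and it learns from wrong guesses by a cutting plane method. For sample points with real coordinates we give two further algorithms. One is exact and takes $O(J^2\log J)$ operations in fixed dimension, down from $\Omega(J^3)$. The other reaches any prescribed accuracy, in any dimension, at the cost of one cutting plane run per point. Under the Orthogonal Vectors hypothesis, the exponent of $J$ in our LP count is optimal.
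\end{abstract}

\section{Introduction}

Our starting point is the task of estimating a quasiconcave function conservatively when little is known about it. We are given points $\Theta\subset\R^N$ with $|\Theta|=J$, a lower bound $\hat v(\theta)\in\R$ for each $\theta\in\Theta$, and a set $\cR\subset\Theta\times\Theta$ of ranked pairs. Let $\cF$ consist of the quasiconcave functions that agree with this information and are monotone, $L$-Lipschitz, and permutation invariant. The quasiconcave envelope (QCoE) is
\begin{equation}\label{eq:envelope}
\psi_\cF(x):=\inf_{f\in\cF}f(x),\quad x\in\R^N .
\end{equation}
The \emph{value problem} asks for $\psi_\cF$ on $\Theta$. Our aim is to determine how many linear programs (LPs) this takes.

Problems of this kind arise in economics and in decision theory. Quasiconcavity is a standard shape constraint for production functions \cite{mukherjee}. In preference robust optimization, rankings come from a decision maker's answers to a questionnaire, and the envelope is the worst-case valuation consistent with them. See \cite{armbruster} for concave utilities and \cite{haskell} for quasiconcave choice functions.

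Haskell et al.\ \cite{haskell} treat the value problem as a mixed integer program. Wu et al.\ \cite{wu}, whose work is the closest to ours, show that polynomially many LPs suffice. Their sorting algorithm lists $\Theta$ by decreasing value. To find the next point it solves one LP for each unsorted point, which makes $J(J-1)/2$ LPs. They also show that $O(\log J)$ further LPs give $\psi_\cF(x)$ at any $x$, so nearly all of the cost lies in the value problem. Their later paper \cite{wu2} describes the upper level sets of the envelope and optimizes over it, and it quotes the $O(J^2)$ bound for the value problem with rankings. We know of no better bound.

This paper makes three contributions. The main one is an exact algorithm for the value problem that solves
\[
O\big(J\min\{J,\;N^3\log(2NH)\}\big)
\]
LPs when the points of $\Theta$ are rational of height at most $H$ (Theorem~\ref{thm:main}). The number of LPs per point is thus bounded by the dimension and the precision of the coordinates alone. For fixed $N$ and coordinates with $O(\log J)$ binary digits, the total is $O(J\log J)$. The improvement over \cite{wu} is strict whenever $N^3\log(2NH)=o(J)$, and on every input the count is within a factor of three of theirs. Second, we save a factor of $J$, up to a logarithm, for arbitrary real samples: exactly in fixed dimension, and to any accuracy in all dimensions (Theorem~\ref{thm:real}). Third, we show that $J^{1-\varepsilon}$ LPs are not enough under the Orthogonal Vectors hypothesis (Proposition~\ref{prop:lower}).

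The main difficulty is exactness. Each value is computed from earlier ones, so the available bound on the encoding length of the values is proportional to $J$, even if all input numbers are short. An argument based on numerical accuracy therefore gives back the factor of $J$ that it saves. We instead extract, from the dual solutions of the LPs, \emph{homogeneous} inequalities on the unknown upper subgradient at each point. The function values cancel out of these inequalities, and only the coordinates of $\Theta$ enter their coefficients.

Several ingredients come from elsewhere. Lazy evaluation in a greedy algorithm is due to Minoux \cite{minoux}. There, old evaluations are upper bounds, whereas here they are lower bounds and the upper bounds must be constructed. Certificates with failure times are the basis of kinetic data structures \cite{basch}. Maass and Tur\'an \cite{maass} use cutting planes to bound the mistakes made in learning a halfspace. Bounds that do not depend on right-hand sides go back to Tardos \cite{tardos}, and replacing a real vector by a short one that satisfies the same short inequalities goes back to Frank and Tardos \cite{frank}. Our fixed-dimensional algorithm follows Buzer \cite{buzer} in running Megiddo's method \cite{megiddo} incrementally. Maintaining an approximate solution of a tightening LP at about the cost of one solve is studied for packing and covering LPs in \cite{bks}.

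Section~\ref{sec:prelim} collects definitions and facts on inscribed ellipsoids. Section~\ref{sec:envelope} presents the model and the sorting principle. Section~\ref{sec:value} states and proves the main theorem. Section~\ref{sec:ext} covers real samples and the lower bound, and Section~\ref{sec:conclusion} closes with what remains open.

\paragraph{Notation}
We write $[I]=\{1,\dots,I\}$, $\one$ for the all-ones vector, and $e_k$ for the $k$th unit vector. Vectors are compared componentwise. An \emph{operation} is an arithmetic operation or a comparison. Solving an LP means obtaining optimal primal and dual solutions. We assume $J\ge2$ and $L>0$.

\section{Preliminaries}\label{sec:prelim}

As in \cite{wu}, let $N=MK$ and split $x\in\R^N$ into $M$ groups $x^{(1)},\dots,x^{(M)}\in\R^K$. Let $\Sigma$ be the set of permutations of the groups, and write $\sigma(x)$ for the permuted vector.

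\begin{definition}
A function $f:\R^N\to\R$ satisfies

(i) [QCo] if its upper level sets are convex;

(ii) [Mon] if $x\le x'$ implies $f(x)\le f(x')$;

(iii) [Lip] if $|f(x)-f(x')|\le L\|x-x'\|_\infty$ for all $x,x'$;

(iv) [Prm] if $f(\sigma(x))=f(x)$ for all $x$ and all $\sigma\in\Sigma$.
\end{definition}
\noindent
The choice $M=1$ makes [Prm] vacuous.

\begin{definition}
A positive integer $d$ is a \emph{denominator} of a vector $x$ if $dx$ is integral. The vector has \emph{height at most $H$} if it has a denominator $d\le H$ with $\|dx\|_\infty\le H$.
\end{definition}

For a polytope $Z\subset\R^n$ with nonempty interior, let $\omega(Z)$ be the largest volume of an ellipsoid contained in $Z$. A \emph{center} of $Z$ is the center of any ellipsoid $E\subset Z$ of volume at least $0.99\,\omega(Z)$. We use the following results of Tarasov, Khachiyan, and Erlikh \cite{tke}; see also \cite{kt}.

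\begin{theorem}\label{thm:tke}
Let $z$ be a center of $Z$, with ellipsoid $E$.

(i) $Z-z\subset\frac{3n}{2}(E-z)$.

(ii) If $G$ is a closed halfspace with $z$ on its boundary, then $\omega(Z\cap G)\le0.87\,\omega(Z)$.

(iii) If $Z$ is given by rational inequalities, then a center can be found with a number of operations polynomial in their encoding length.
\end{theorem}
\noindent
For an ellipsoid of volume at least $\gamma\,\omega(Z)$, the published factors in (i) and (ii) are $n(1+3\sqrt{1-\gamma})/\gamma$ and $0.844\gamma^{-2}$. We have set $\gamma=0.99$ and rounded up. We also need a standard volume estimate.

\begin{lemma}\label{lem:volume}
Let the polytope $Z\subset\R^n$ have nonempty interior, and let it be given by inequalities whose coefficients and right-hand sides are integers of absolute value at most $C$. Then $\omega(Z)\ge(nC)^{-n(n+3)}$.
\end{lemma}
\begin{proof}
By Cramer's rule, each vertex has a denominator at most $(nC)^n$. Hence $n+1$ affinely independent vertices span a simplex of volume at least $(nC)^{-n(n+1)}/n!$. John's theorem gives $\omega(Z)\ge n^{-n}\operatorname{vol}(Z)$.
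\end{proof}

\section{Quasiconcave Envelope}\label{sec:envelope}

The sample imposes two more conditions on $f$:
\begin{itemize}
\item{} [Mjr] $f(\theta)\ge\hat v(\theta)$ for all $\theta\in\Theta$;
\item{} [Rnk] $f(\theta)\ge f(\theta')$ for all $(\theta,\theta')\in\cR$.
\end{itemize}
Let $\cF$ be the set of functions with all six properties, and define $\psi_\cF$ by Eq.~\eqref{eq:envelope}. This is the full model of \cite{wu}. By [Prm], the values of $\psi_\cF$ on $\Theta$ determine its values on all permutations of these points.

Let $\Xi:=\{\xi\in\R^N:\xi\ge0,\ \|\xi\|_1\le L\}$. For $\theta,\theta'\in\Theta$, define
\[
\cA(\theta,\theta'):=\{\sigma(\theta')-\theta:\sigma\in\Sigma\},\qquad
m(\xi;\theta,\theta'):=\min_{a\in\cA(\theta,\theta')}\ip{\xi}{a}.
\]
Finding $m(\xi;\theta,\theta')$ and a minimizer is an assignment problem. It takes $O(\chi)$ operations, where $\chi:=MN+M^3$.

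All of our algorithms list the sample as $\theta_1,\theta_2,\dots$ and assign values $u(\theta_1)\ge u(\theta_2)\ge\cdots$. They begin with $\theta_1\in\arg\max_\Theta\hat v$ and $u(\theta_1)=\hat v(\theta_1)$. Iteration $t\in[J-1]$ starts from the sorted points $\cD_t:=\{\theta_1,\dots,\theta_t\}$ and the \emph{level} $\lv_t:=u(\theta_t)$, and it appends $\theta_{t+1}$.

For $\theta\notin\cD_t$ and $S\subset\Theta\setminus\cD_t$, set $b(\theta'):=u(\theta')$ on $\cD_t$ and $b(\theta'):=\lv_t$ on $S$, and consider the LP
\begin{equation}\label{eq:primal}
(\mathsf P_t(\theta;S)):\quad\min_{\upsilon\in\R,\ \xi\in\Xi}\ \upsilon\quad\text{s.t.}\quad
\upsilon+m(\xi;\theta,\theta')\ge b(\theta'),\quad\forall\theta'\in\cD_t\cup S .
\end{equation}
Its optimal value is attained and is denoted by $g_t(\theta;S)$. We omit $S$ when it is empty. Note that $g_t(\theta)$ is nondecreasing in $t$. The dual of Problem~\eqref{eq:primal} is
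\begin{equation}\label{eq:dual}
\begin{aligned}
\max_{p,\,\mu,\,\nu\,\ge0}\quad&\sum_{\theta',\sigma}p_{\theta',\sigma}\,b(\theta')-L\mu\\
\text{s.t.}\quad&\sum_{\theta',\sigma}p_{\theta',\sigma}=1,\qquad
\sum_{\theta',\sigma}p_{\theta',\sigma}\,(\sigma(\theta')-\theta)+\nu-\mu\one=0,
\end{aligned}
\end{equation}
where $\mu\in\R$, $\nu\in\R^N$, and the sums run over $(\cD_t\cup S)\times\Sigma$.

Problem~\eqref{eq:primal} is solved in the reduced form of \cite{wu}. By duality for the assignment problem, the constraint for $\theta'$ holds if and only if there are $\alpha,\alpha'\in\R^M$ with
\[
\upsilon-\ip{\xi}{\theta}+\ip{\one}{\alpha+\alpha'}\ge b(\theta'),\qquad
\alpha_i+\alpha'_j\le\ip{\xi^{(i)}}{\theta'^{(j)}},\quad\forall i,j\in[M].
\]
The multipliers of the last $M^2$ constraints form a nonnegative matrix whose row and column sums equal the multiplier of the first. Writing each such matrix as a nonnegative combination of at most $M^2$ permutation matrices (Birkhoff's theorem) gives an optimal solution of Problem~\eqref{eq:dual} with $O(JM^2+N)$ positive variables. While the columns of the positive variables are linearly dependent, we move along a dependency among at most $N+2$ of them until one variable vanishes. By optimality this does not change the objective. A \emph{basic} optimal solution of Problem~\eqref{eq:dual} thus costs one reduced LP and $JN^{O(1)}$ operations.

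The predictor of \cite{wu} can now be written as
\[
\pi(\theta;\cD_t):=\min\big\{\lv_t,\ \max\{\ell_t(\theta),g_t(\theta)\}\big\},
\]
where $\ell_t(\theta)$ is the largest of $\hat v(\theta)$ and the values $u(\theta')$ with $\theta'\in\cD_t$ and $(\theta,\theta')\in\cR$. Maintaining all $\ell_t(\theta)$ takes $O(J^2)$ operations overall.

For $\delta=0$, the next proposition is the correctness of the sorting algorithm of \cite{wu}. We also need $\delta>0$, so we give a proof. Its first half is the duality argument behind the level set formula in \cite{wu2}.

\begin{proposition}\label{prop:sorting}
Let $\delta\ge0$, and suppose that for all $t\in[J-1]$,
\begin{equation}\label{eq:greedy}
\max_{\theta\notin\cD_t}\pi(\theta;\cD_t)\ \le\ u(\theta_{t+1})\ \le\ \min\{\lv_t,\ \pi(\theta_{t+1};\cD_t)+\delta\}.
\end{equation}
Then $\psi_\cF(\theta)\le u(\theta)\le\psi_\cF(\theta)+(J-1)\delta$ for all $\theta\in\Theta$.
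\end{proposition}
\begin{proof}
We first claim that if $f\in\cF$ and $f\ge u$ on $\cD_t$, then $f(\theta)\ge\pi(\theta;\cD_t)$ for $\theta\notin\cD_t$. Properties [Mjr] and [Rnk] give $f(\theta)\ge\ell_t(\theta)$, so it suffices to show $f(\theta)\ge w:=\min\{\lv_t,g_t(\theta)\}$. An optimal solution of Problem~\eqref{eq:dual} with $S=\emptyset$ has $L\mu\le\sum p_{\theta',\sigma}(u(\theta')-w)$. Therefore
\[
\theta\ \ge\ \sum_{\theta',\sigma}p_{\theta',\sigma}\Big(\sigma(\theta')-\frac{u(\theta')-w}{L}\,\one\Big).
\]
Since $u(\theta')\ge w$, [Prm] and [Lip] give $f\ge w$ at each point in parentheses. Then [QCo] and [Mon] prove the claim. The set $\cF$ is closed under adding nonnegative constants, so we may apply the claim to $f+(t-1)\delta$. Induction on $t$ yields $f+(t-1)\delta\ge u$ on $\cD_t$ for all $f\in\cF$, which is the second inequality.

For the first inequality, define $f:=\min_{\xi\in\Xi}h_\xi$, where
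\[
h_\xi(x):=\max_{\theta'\in\Theta,\ \sigma\in\Sigma}\big(u(\theta')-\max\{\ip{\xi}{\sigma(\theta')-x},0\}\big).
\]
Each $h_\xi$ is a nondecreasing $1$-Lipschitz function of $\ip{\xi}{x}$. Hence $h_\xi$, and then $f$, satisfies [QCo], [Mon], and [Lip]. The identity $h_{\sigma(\xi)}(\sigma(x))=h_\xi(x)$ gives [Prm], and clearly $f\ge u$ on $\Theta$.

Fix $\theta\in\Theta$, and let $t$ be the number of points with $u$-value greater than $u(\theta)$. We show that $f(\theta)\le u(\theta)$, that $u(\theta)\ge\hat v(\theta)$, and that $u(\theta)\ge u(\theta')$ whenever $(\theta,\theta')\in\cR$. If $t=0$, all three are immediate, using $\xi=0$. Otherwise $u(\theta)=\lv_{t+1}<\lv_t$, and Eq.~\eqref{eq:greedy} gives $\ell_t(\theta)\le u(\theta)$ and $g_t(\theta)\le u(\theta)$. The bound on $\ell_t$ proves the last two assertions, because $u\le u(\theta)$ outside $\cD_t$. For the same reason, an optimal $\xi$ of $\mathsf P_t(\theta)$ has $h_\xi(\theta)\le u(\theta)$. Thus $f=u$ on $\Theta$ and $f\in\cF$, so $\psi_\cF\le u$ on $\Theta$.
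\end{proof}

\section{Value Problem}\label{sec:value}

By Proposition~\ref{prop:sorting}, it is enough to find a maximizer of the predictor in each iteration. The algorithm of \cite{wu} computes every $g_t(\theta)$. For most points an upper bound would do, and we now construct upper bounds that seldom need to be recomputed.

\subsection{Lazy Sorting Algorithm}

Problem $\mathsf P_s(\theta;S)$ treats the points of $S$ as though they had all been sorted at the current level $\lv_s$. Their actual values can only be lower. Consequently, for $t\ge s$,
\begin{equation}\label{eq:upper}
\theta_{s+1},\dots,\theta_t\in S\quad\Longrightarrow\quad g_t(\theta)\le g_s(\theta;S).
\end{equation}

\begin{definition}\label{def:cert}
(i) A \emph{certificate} for $\theta$ issued in iteration $s$ is a triple $(S,U,\bar a)$. Here $S\subset\Theta\setminus\cD_s$, $U:=g_s(\theta;S)$, and $\bar a$ comes from a basic optimal solution of the dual of $\mathsf P_s(\theta;S)$ via
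\[
\rho:=\sum_{\theta'\in S,\ \sigma\in\Sigma}p_{\theta',\sigma},\qquad
\bar a:=\frac1\rho\sum_{\theta'\in S,\ \sigma\in\Sigma}p_{\theta',\sigma}\,(\sigma(\theta')-\theta),
\]
with $\bar a:=0$ if $\rho=0$.

(ii) In an iteration $t>s$, the certificate \emph{misses} if $\theta_t\notin S$. It \emph{expires} if $\theta_t\in S$ and $U\ge\lv_t$.
\end{definition}

A small $S$ tends to miss and a large $S$ tends to expire. We choose $S$ by guessing a direction $y$ for the upper subgradient at $\theta$ together with a threshold, and admitting the points $\theta'$ for which $m(y;\theta,\theta')$ reaches the threshold. The threshold is represented as $\ip{\one}{\eta}$ with $\eta\in\R^N$. Spreading it over $N$ coordinates saves a factor of $N$ in Lemma~\ref{lem:progress} below.

Each unsorted point $\theta$ keeps its own polytope $Z$ of remaining guesses $(y',\eta')\in\R^{2N}$, a center $(y,\eta)$ of $Z$, and two lists $\cW$ and $\cE$ of vectors. Before the first iteration, $Z=[0,1]^N\times\R^N_{\ge0}$ and the lists are empty. Algorithm~\ref{alg:renew} updates these data by adding inequalities to $Z$, which we call \emph{cuts}. The first cut makes $Z$ bounded. Algorithm~\ref{alg:lazy} is the resulting sorting algorithm.

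\begin{algorithm}[ht]
\caption{Renewal of $\theta$ in iteration $t$}\label{alg:renew}
\begin{algorithmic}[1]
\STATE Solve $\mathsf P_t(\theta)$. If $g_t(\theta)\ge\lv_t$, mark $\theta$ as \emph{ready} and return;
\IF{$t=1$ or the certificate of $\theta$ misses}
\STATE Let $a:=\theta_1-\theta$ if $t=1$, and otherwise let $a$ minimize $\ip{y}{a}$ over $\cA(\theta,\theta_t)$;
\STATE Append $a$ to $\cW$, and add the cut $\ip{y'}{a}\ge\ip{\one}{\eta'}$ (type I);
\ELSE
\STATE Append the vector $\bar a$ of the expired certificate to $\cE$;
\IF{$\cE$ has four entries $\bar a_1,\dots,\bar a_4$}
\STATE Let $a$ minimize $\ip{y}{a}$ over $\cW$, and add the cut $\ip{y'}{a-\sum_{i=1}^4\bar a_i}\ge0$ (type II);
\ENDIF
\ENDIF
\STATE If a cut was added, let $(y,\eta)$ be a center of the new $Z$ and empty $\cE$;
\STATE Issue a certificate with $S:=\{\theta'\in\Theta\setminus\cD_t:m(y;\theta,\theta')\ge\ip{\one}{\eta}\}$.
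\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Lazy sorting algorithm}\label{alg:lazy}
\begin{algorithmic}[1]
\FOR{$t=1,\dots,J-1$}
\STATE Renew each $\theta\notin\cD_t$ that is not ready, if $t=1$ or its certificate misses or expires;
\IF{some $\theta\notin\cD_t$ is ready}
\STATE Set $\theta_{t+1}:=\theta$ and $u(\theta_{t+1}):=\lv_t$;
\ELSE
\STATE Let $\theta^*$ maximize $\ell_t$ over $\Theta\setminus\cD_t$, and set $\beta:=\ell_t(\theta^*)$;
\FOR{$\theta\notin\cD_t$, in nonincreasing order of the certificate values $U(\theta)$}
\STATE If $U(\theta)>\beta$, solve $\mathsf P_t(\theta)$, and if also $g_t(\theta)>\beta$, set $\theta^*:=\theta$ and $\beta:=g_t(\theta)$;
\ENDFOR
\STATE Set $\theta_{t+1}:=\theta^*$ and $u(\theta_{t+1}):=\min\{\lv_t,\beta\}$;
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every input, Algorithm~\ref{alg:lazy} sorts $\Theta$ by nonincreasing value and returns $u(\theta)=\psi_\cF(\theta)$ for all $\theta\in\Theta$, after solving at most $3J(J-1)/2$ LPs of the form \eqref{eq:primal}. If every point of $\Theta$ has height at most $H$, then for all $\hat v$, $L$, and $\cR$ it solves only
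\[
O\big(JN^3\log(2NH)\big)
\]
such LPs and performs $J^2(N+\log H)^{O(1)}$ other operations.
\end{theorem}
\noindent
The bound on the other operations includes the computation of all centers. It is quadratic in $J$, while merely writing down the LPs of \cite{wu} takes $\Omega(J^3)$ operations. The output can be passed unchanged to the interpolation algorithm of \cite{wu}.

\subsection{Proof of Theorem~\ref{thm:main}}

The argument is in three parts.
\begin{enumerate}
\item The cuts never exhaust the interior of $Z$, so the algorithm is well-defined.
\item The output is correct, and each certificate accounts for at most three LPs.
\item Each cut shrinks $\omega(Z)$ by a constant factor, and $\omega(Z)$ has a lower bound that involves only $N$ and $H$.
\end{enumerate}
We begin with the information carried by an expired certificate.

\begin{lemma}\label{lem:expiry}
Let $(S,U,\bar a)$ be issued for $\theta$ in iteration $s$. If $(\upsilon,\xi)$ is feasible for $\mathsf P_s(\theta)$ and $\upsilon<U$, then $\rho>0$ and $\ip{\xi}{\bar a}\le\lv_s-U$.
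\end{lemma}
\begin{proof}
Since $\xi\in\Xi$, dual feasibility gives $\sum p_{\theta',\sigma}\ip{\xi}{\sigma(\theta')-\theta}\le L\mu$. Hence
\[
\sum_{\theta',\sigma}p_{\theta',\sigma}\big(b(\theta')-\ip{\xi}{\sigma(\theta')-\theta}\big)\ \ge\ \sum_{\theta',\sigma}p_{\theta',\sigma}\,b(\theta')-L\mu\ =\ U .
\]
The left side is a weighted average, and its terms with $\theta'\in\cD_s$ are at most $\upsilon<U$. So the terms with $\theta'\in S$ have positive total weight, and their average $\lv_s-\ip{\xi}{\bar a}$ is at least $U$.
\end{proof}

The next lemma is the key step. The bounds from successive expiries telescope, and their sum is smaller than the margin of any point sorted before them.

\begin{lemma}\label{lem:interior}
Each time a cut is added, the resulting $Z$ has nonempty interior.
\end{lemma}
\begin{proof}
Suppose a cut is added for $\theta$ in iteration $t$, and let $(\tau,\xi^*)$ be optimal for $\mathsf P_t(\theta)$. The renewal got past its first line, so $\tau<\lv_t$. We show that $(y',\eta')=(\xi^*/L,0)$ satisfies every cut added so far strictly.

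A vector $a$ that entered $\cW$ in iteration $r\le t$ lies in $\cA(\theta,\theta_r)$. Feasibility of $(\tau,\xi^*)$ gives
\begin{equation}\label{eq:margin}
\ip{\xi^*}{a}\ \ge\ \lv_r-\tau\ >\ \lv_r-\lv_t\ \ge\ 0 .
\end{equation}
This covers the cuts of type I.

Now take a cut of type II. The list $\cE$ is emptied at every cut, and every miss causes a cut. Hence $\bar a_1,\dots,\bar a_4$ belong to four consecutive certificates. That is, there are $s_0<s_1<\dots<s_4\le t$ such that the $i$th certificate, with value $U_i$, was issued in iteration $s_{i-1}$ and expired in iteration $s_i$. Moreover, the vector $a$ of the cut entered $\cW$ in an iteration $r\le s_0$. The pair $(\tau,\xi^*)$ is feasible for $\mathsf P_{s_{i-1}}(\theta)$, and $\tau<\lv_t\le\lv_{s_i}\le U_i$. By Lemma~\ref{lem:expiry}, $\ip{\xi^*}{\bar a_i}\le\lv_{s_{i-1}}-\lv_{s_i}$. Summing and using Eq.~\eqref{eq:margin},
\[
\sum_{i=1}^4\ip{\xi^*}{\bar a_i}\ \le\ \lv_{s_0}-\lv_{s_4}\ \le\ \lv_r-\lv_t\ <\ \ip{\xi^*}{a}.
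\]

Finally, $(\xi^*/L,0)$ lies in $[0,1]^N\times\R^N_{\ge0}$. All interior points of this set that are close enough to it are interior points of $Z$.
\end{proof}
\noindent
The proof also shows that every cut has a nonzero normal, and that $\rho>0$ for each certificate used in a cut of type II.

\begin{lemma}\label{lem:correct}
Algorithm~\ref{alg:lazy} satisfies Eq.~\eqref{eq:greedy} with $\delta=0$. For each $\theta$ it solves at most three LPs per iteration, and at most $12k+1$ LPs in all, where $k$ is the number of cuts added for $\theta$.
\end{lemma}
\begin{proof}
If $\theta$ became ready in iteration $s\le t$, then $g_t(\theta)\ge g_s(\theta)\ge\lv_s\ge\lv_t$. So $\pi(\theta;\cD_t)=\lv_t$, which is the largest value a predictor can take. If no unsorted point is ready, then each has a certificate that has not missed, and $g_t(\theta)\le U(\theta)$ by Eq.~\eqref{eq:upper}. The inner loop therefore skips only points with $g_t(\theta)\le\beta$. It ends with $\beta=\max_{\theta\notin\cD_t}\max\{\ell_t(\theta),g_t(\theta)\}$, attained at $\theta^*$. This proves the first assertion.

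In one iteration, $\theta$ needs at most two LPs for a renewal and one in the inner loop. Suppose the inner loop solves $\mathsf P_t(\theta)$. At that moment $\beta<U(\theta)$, and every later value of $\beta$ has the form $g_t(\theta')\le U(\theta')\le U(\theta)$. Thus $\lv_{t+1}\le U(\theta)$. Unless $\theta$ has been sorted, its certificate misses or expires in iteration $t+1$. Each certificate therefore accounts for two LPs when issued and at most one afterwards. One more LP is solved if $\theta$ becomes ready. At most four certificates are issued from each center, and there is one center per cut.
\end{proof}

\begin{lemma}\label{lem:progress}
Each cut after the first multiplies $\omega(Z)$ by at most $0.87$.
\end{lemma}
\begin{proof}
Let $(y,\eta)$ be the center before the cut, and let $\lambda:=\ip{\one}{\eta}$. By Theorem~\ref{thm:tke}(ii), it suffices to show that $(y,\eta)$ does not satisfy the cut strictly. For type I we have $\theta_t\notin S$, which means $\ip{y}{a}=m(y;\theta,\theta_t)<\lambda$.

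For type II, let $\bar m:=\ip{y}{a}=\min_{a'\in\cW}\ip{y}{a'}\ge\lambda$. The cuts of type II do not involve $\eta'$, so $(y,\eta+(\bar m-\lambda)e_j)\in Z$ for each $j\in[N]$. Apply Theorem~\ref{thm:tke}(i) with $n=2N$. Since $E$ is symmetric about its center,
\[
\Big(y,\ \eta-\frac{\bar m-\lambda}{3N}\,e_j\Big)\in E\subset Z,
\]
and so $\eta_j\ge(\bar m-\lambda)/(3N)$. Summing over $j$ gives $\bar m\le4\lambda$. On the other hand, all four certificates were issued from this center. Each $\bar a_i$ is thus a convex combination of vectors $a'$ with $\ip{y}{a'}\ge\lambda$. It follows that $\ip{y}{a-\sum_i\bar a_i}\le\bar m-4\lambda\le0$.
\end{proof}

\begin{lemma}\label{lem:count}
If all points of $\Theta$ have height at most $H$, then $O(N^3\log(2NH))$ cuts are added for each $\theta$.
\end{lemma}
\begin{proof}
Every $a\in\cA(\theta,\theta')$ has $\|a\|_\infty\le2H$ and a denominator $d_a\le H^2$ with $\|d_aa\|_\infty\le2H^2$. In Problem~\eqref{eq:dual}, multiply the column $(1,a)$ of each variable $p_{\theta',\sigma}$ by $d_a$, and divide the variable by $d_a$. The system then has $N+1$ rows, integer entries of absolute value at most $2H^2$, and right-hand side $(1,0,\dots,0)$. The numbers $b(\theta')$ and $L$ appear only in the objective.

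By Cramer's rule, for any basic solution there is a positive integer
\[
D\le\Delta:=\big(2(N+1)H^2\big)^{N+1}
\]
such that all $Dp_{\theta',\sigma}/d_a$ are integers. Then $D\rho$ is an integer and $D\rho\,\bar a$ is integral. If $\rho>0$, the vector $\bar a$ therefore has a denominator at most $\Delta$, and $\|\bar a\|_\infty\le2H$. After clearing denominators, every cut has integer coefficients of absolute value at most $C:=10H^3\Delta^4$, and $\log C=O(N\log(2NH))$.

Lemmas~\ref{lem:volume} and~\ref{lem:interior} now give $\log\omega(Z)\ge-O(N^3\log(2NH))$ after every cut. After the first cut, $Z\subset[0,1]^N\times[0,2NH]^N$, so $\log\omega(Z)\le N\log(2NH)$. The claim follows from Lemma~\ref{lem:progress}.
\end{proof}

Lemma~\ref{lem:correct} and Proposition~\ref{prop:sorting} show that the output is correct and that at most $3\sum_{t=1}^{J-1}(J-t)$ LPs are solved. Lemmas~\ref{lem:correct} and~\ref{lem:count} give the second bound on the number of LPs. It remains to count the other operations. Forming $S$ and $\bar a$ takes $JN^{O(1)}$ operations per certificate. By Lemma~\ref{lem:count} and its proof, $Z$ has encoding length $(N+\log H)^{O(1)}$, so Theorem~\ref{thm:tke}(iii) gives a bound of the same form for each center. Checking and ordering the certificates takes $O(J\log J)$ operations per iteration, and $J\le(2H+1)^{N+1}$. Theorem~\ref{thm:main} follows. \qed

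\section{Extensions}\label{sec:ext}

\subsection{Real-Valued Samples}

We now drop all assumptions on the coordinates of $\Theta$. Let $A:=\max_{\theta,\theta',\sigma}\|\sigma(\theta')-\theta\|_\infty$, and recall that $\chi=MN+M^3$.

\begin{theorem}\label{thm:real}
Let $\Theta\subset\R^N$, $\hat v$, $L$, and $\cR$ be arbitrary.

(i) For $0<\epsilon\le LA$, values with $\psi_\cF\le u\le\psi_\cF+\epsilon$ on $\Theta$ can be computed with
\[
O\big(J\,(J\chi+N^3)\,N\log(JNLA/\epsilon)\big)
\]
operations.

(ii) For fixed $N$, the exact values of $\psi_\cF$ on $\Theta$ can be computed with $O(J^2\log J)$ operations.
\end{theorem}
\noindent
These bounds count all work, and no LP solver is assumed. The bound in (i) is what Vaidya's method spends on $J$ instances of Problem~\eqref{eq:primal} at accuracy $\epsilon/J$.

\subsection{Proof of Theorem~\ref{thm:real}}

We use two known algorithms.
\begin{itemize}
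\item Vaidya \cite{vaidya}. Let $X\subset[-1,1]^n$ be convex and $0<r<1/2$. Suppose an oracle, given $z$, either confirms $z\in X$ or returns $h\ne0$ with $\ip{h}{x}\ge\ip{h}{z}$ on $X$. With $O(n\log(n/r))$ queries and $O(n^3)$ operations per query, one can find a point of $X$ or conclude that $X$ contains no ball of radius $r$.
\item Megiddo \cite{megiddo}. For fixed $k$, an LP with $k$ variables is solvable in time linear in the number of constraints. Moreover, there are constants $q,\gamma>0$ with the following property. Given $n$ hyperplanes in $\R^k$, the position of an unknown point relative to at least $\gamma n$ of them can be deduced, with $O(n)$ operations, by asking for its position relative to at most $q$ adaptively chosen hyperplanes.
\end{itemize}

For each unsorted $\theta$ we keep a \emph{ceiling} $c$, initially $\lv_1$, and consider the convex set
\[
X:=\{(\upsilon,\xi)\text{ feasible for }\mathsf P_t(\theta):\upsilon<c\}.
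\]
A \emph{$\delta$-tracker} holds a point of $X$ under two kinds of updates, both of which shrink $X$. An \emph{insertion} adds constraints. A \emph{challenge} lowers $c$ to the $\upsilon$-coordinate of the held point. At the start and after each update, the tracker must either hold a point of $X$ or halt for good. It may halt only if $g_t(\theta)\ge c-\delta$.

Given a tracker for each unsorted point, iteration $t$ proceeds as follows.
\begin{enumerate}
\item Give the constraints of $\theta_t$ to all running trackers (for $t=1$, start them with these constraints). Set $\beta:=\max_{\theta\notin\cD_t}\ell_t(\theta)$.
\item While no tracker of an unsorted point has halted and the largest held $\upsilon$ exceeds $\beta$, challenge a tracker that holds this largest value.
\item If the tracker of an unsorted point has halted, with ceiling $c$, append that point with value $\min\{\lv_t,c\}$. Otherwise append a maximizer of $\ell_t$ with value $\min\{\lv_t,\beta\}$. Discard the tracker of the appended point.
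\end{enumerate}

\begin{lemma}\label{lem:driver}
With $\delta$-trackers, this procedure satisfies Eq.~\eqref{eq:greedy}.
\end{lemma}
\begin{proof}
We show simultaneously that all ceilings are at least $\lv_t$ when iteration $t$ begins. This holds for $t=1$. Note that a held $\upsilon$ is an upper bound on $g_t(\theta)$.

If no tracker has halted in Step 3, then all $g_t(\theta)\le\beta$, and the appended point maximizes the predictor and receives its predicted value. Otherwise $g_t(\theta_{t+1})\ge c-\delta$, which gives the right inequality in Eq.~\eqref{eq:greedy}. For the left inequality there are two cases. If no challenge was made in this iteration, then $c\ge\lv_t$ and the value is $\lv_t$. If one was made, then the halt was caused by the last challenge. In that case $c$ was the largest held $\upsilon$ and exceeded $\beta$, so it bounds all $g_t(\theta)$ and $\ell_t(\theta)$.

The ceilings set in Step 2 form a nonincreasing sequence and exceed $\beta$. In all cases they are at least $\lv_{t+1}$, which completes the induction.
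\end{proof}

\begin{lemma}\label{lem:vaidya}
For $0<\delta\le LA$, let $Q:=N\log(2NLA/\delta)$. There is a $\delta$-tracker that holds $O(Q)$ points over its lifetime and uses $O((J\chi+N^3)Q)$ operations.
\end{lemma}
\begin{proof}
Use the coordinates $((\upsilon-\lv_1)/(LA),\ \xi/L)$. The constraint of $\theta_1$ and the initial ceiling place $X$ in $[-1,1]^{N+1}$. Let $\kappa:=\delta/(LA)$, and run Vaidya's method with $r:=\kappa/(8N)$. Answer a query outside $X$ with a violated constraint, which takes $O(J\chi)$ operations. When a query lies in $X$, suspend the run and hold that point. Testing it against the constraints of a new point takes $O(\chi)$ operations. Once an update excludes it, resume the run with the excluding constraint as the answer. Since $X$ only shrinks, all answers are valid for the current $X$. Halt when the run ends. At that time $X$ contains no ball of radius $r$.

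Suppose $g:=g_t(\theta)<c-\delta$, and let $\xi^*$ be optimal for $\mathsf P_t(\theta)$. Replacing $\xi^*$ by a point of $(1-\kappa/4)\xi^*+(\kappa/4)\Xi$ changes each $\ip{\xi}{a}$ by at most $(\kappa/4)\cdot2LA=\delta/2$. So $X$ contains the product of $[g+\delta/2,g+\delta]$ with this set. The simplex $\Xi/L$ has inradius $1/(N+\sqrt N)\ge1/(2N)$. In the scaled coordinates the product therefore contains a ball of radius $r$, and the tracker does not halt.
\end{proof}

\begin{lemma}\label{lem:megiddo}
For fixed $N$, there is a $0$-tracker that uses $O(J)$ operations over its lifetime.
\end{lemma}
\begin{proof}
We prove a more general statement by induction on $k$. Let $F\subset\R^{N+1}$ be an affine subspace of dimension $k$. Let a list of $n_0$ closed halfspaces define a polyhedron in $F$ on which $\upsilon$ is bounded below, and let $X$ be its part with $\upsilon<c$. Then a point of $X$ can be held until $X$ is empty, under challenges and $n$ insertions of single halfspaces, with $O(n_0+n+1)$ operations. The lemma is the case $k=N+1$, since $|\Sigma|$ is a constant. For $k=0$ we test the only point against each constraint and halt at the first challenge.

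For $k\ge1$ we work in rounds. Inserted constraints are always appended to the list. A round begins by removing the listed constraints that hold on all of $F$, and halts if one fails on all of $F$. It then runs Megiddo's search in $F$ on the boundaries of the remaining listed constraints. A query hyperplane $G$ is answered as follows. Start a tracker on $G$ with the current list and ceiling, pass all updates to it, and hold its point until it halts. Then $X\cap G=\emptyset$. Minimize $\upsilon$ subject to the current list, and halt if the LP is infeasible or its value is at least $c$. Otherwise the minimizer lies in $X$. By convexity all of $X$ lies strictly on the same side of $G$, and that side is the answer.

When the search ends, let $\Gamma$ be the intersection of the open halfspaces of $F$ given as answers. Then $\emptyset\ne X\subset\Gamma$. Every point of $\Gamma$ is consistent with the answers, so each constraint located by the search holds on all of $\Gamma$, and hence on its closure. Replace the located constraints by the at most $q$ closed halfspaces defining this closure. This leaves $X$ unchanged and does not enlarge the polyhedron. Finally, minimize $\upsilon$ subject to the list, halting as before if $X$ is empty, and hold the minimizer until the next update. A challenge now makes $X$ empty, and we halt. An insertion ends the round.

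Let round $j$ begin with $l_j$ listed constraints and receive $n_j$ insertions. Then
\[
l_{j+1}\le(1-\gamma)\,l_j+q+n_j .
\]
Every round but the last has $n_j\ge1$, so there are at most $n+1$ rounds, and $\sum_jl_j=O(n_0+n+1)$. Round $j$ uses at most $q$ trackers of dimension $k-1$ and at most $q+1$ LPs, each with at most $l_j+n_j$ constraints. Passing on a challenge is charged to the tracker that receives it. By induction the round costs $O(l_j+n_j+1)$, and summing over $j$ proves the statement.
\end{proof}

Keep the held values of $\upsilon$ in a heap. Every challenge changes a held point or halts a tracker, so Step 2 terminates and the heap costs $O(\log J)$ operations per held point. Part (i) follows from Proposition~\ref{prop:sorting} and Lemmas~\ref{lem:driver} and~\ref{lem:vaidya} with $\delta=\epsilon/J$. Part (ii) follows in the same way from Lemma~\ref{lem:megiddo}, whose tracker holds $O(J)$ points. \qed

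\subsection{Lower Bound}

In the Orthogonal Vectors problem we are given two sets $\mathcal X,\mathcal X'\subset\{0,1\}^d$ of size $n$, and we ask whether $\ip{x}{x'}=0$ for some $x\in\mathcal X$ and $x'\in\mathcal X'$. The Orthogonal Vectors hypothesis states that this cannot be decided in time $n^{2-\varepsilon}d^{O(1)}$ for any $\varepsilon>0$. It follows from the Strong Exponential Time Hypothesis \cite{williams}. Time here refers to the usual word RAM.

\begin{proposition}\label{prop:lower}
Assume the Orthogonal Vectors hypothesis, and let $\varepsilon>0$. No algorithm computes $\psi_\cF$ on $\Theta$ to within $1/3$ in time $J^{2-\varepsilon}N^{O(1)}$, even for $\Theta\subset\{0,1\}^N$. This remains true if the algorithm may solve, free of charge, $J^{1-\varepsilon}N^{O(1)}$ LPs with $N^{O(1)}$ variables, $JN^{O(1)}$ constraints, and $N^{O(1)}$-bit coefficients.
\end{proposition}
\begin{proof}
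Take $N=d+1$, $M=1$, $L=d$, and $\cR=\emptyset$. Let $\Theta$ consist of the points $(x,0)$ for $x\in\mathcal X$, with lower bound $1$, and the points $(\one-x',1)$ for $x'\in\mathcal X'$, with lower bound $0$. If $\ip{x}{x'}=0$, then $(x,0)\le(\one-x',1)$, so $\psi_\cF(\one-x',1)\ge1$ by [Mon]. If $x'$ is orthogonal to no $x\in\mathcal X$, then the linear function $z\mapsto\ip{(x',0)}{z}$ belongs to $\cF$, so $\psi_\cF(\one-x',1)\le0$. The approximate values thus decide the instance, and $J=2n$. For the last assertion, the ellipsoid method solves each such LP in time $JN^{O(1)}$, because it scans the constraints $N^{O(1)}$ times \cite{gls}.
\end{proof}
\noindent
On these instances, Algorithm~\ref{alg:lazy} solves $JN^{O(1)}$ LPs and Theorem~\ref{thm:real}(i) uses $J^2N^{O(1)}$ operations. Both exponents of $J$ match the proposition.

\section{Conclusion}\label{sec:conclusion}

We have shown that the value problem for the QCoE, with rankings and permutation invariance, can be solved exactly with a number of LPs per sample point that depends only on the dimension and the height of the points. For real samples we obtained nearly quadratic operation counts in $J$, and a conditional lower bound shows that the exponents of $J$ cannot be reduced while the dependence on $N$ stays polynomial.

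Our results are worst-case bounds, and we have not tested the algorithms numerically. When $N^3\log(2NH)$ is of order $J$ or larger, the exact LP count of Theorem~\ref{thm:main} has the same order as that of \cite{wu}. We do not know whether the factor $N^3$ can be lowered, or whether the dependence on $H$ can be removed at a cost polynomial in $N$.

\end{document}
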